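# Robust Learning of Low-Rank Distributions: Optimal Sample Size for Mixtures and a Computational Gap for General Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-$r$ distribution on $[d]\times[d]$ can be learned in polynomial time from about $rd$ clean samples. Exponential-time estimators need no more even when a small constant fraction of the samples is corrupted. We ask whether one estimator can be efficient, robust and optimal in sample size at once. For mixtures of $r$ product distributions the answer is yes: we give a polynomial-time algorithm that uses $rd/\varepsilon^6$ samples and has total variation error $O(\sqrt\eta+\varepsilon)$ when a fraction $\eta$ is corrupted. For general distributions of rank $r$ the answer is no, assuming the Kesten–Stigum conjecture for block models: for every $\eta>0$ and all large $r$, polynomial-time algorithms need more than $r^{8/7}d$ samples to reach a fixed constant accuracy. We prove a corresponding unconditional bound for low-degree polynomials, and show that $O(r^2d)$ samples suffice.

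## 1. Introduction

Many data sets are lists of pairs, such as a word and its successor, a customer and a purchase, or the two ends of a link. Each coordinate ranges over a large set, so most pairs are never observed. Their joint distribution can be estimated only if it has structure.

The usual structure is low rank. One observes $n$ independent pairs from a $d\times d$ probability matrix $P$ and seeks an estimate that is close in total variation. In topic models, bigram laws of hidden Markov models and mixed membership networks, $P$ is a *mixture of $r$ product distributions*. Spectral algorithms use only the weaker property that $P$ has *rank* at most $r$. Both classes require $\Omega(rd)$ samples for constant accuracy, and Jain and Orlitsky (2020) learn both in polynomial time from $O(rd\log^2 r)$ samples.

Real samples contain errors, and spectral truncation is sensitive to them. After normalization by the marginals, the informative singular values can be as small as $r^{-1/2}$. An adversary who controls a fraction $\eta$ of the data can create many singular values of order $\eta$. Minimum-distance estimators tolerate constant $\eta$ with $O(rd)$ samples, but they require an exponential search. This paper decides whether that search can be avoided without increasing the sample size.

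### 1.1 Contribution

The table gives the sample size for a small constant error. Except in the second row, $\eta$ is a small positive constant that does not depend on $r$ or $d$.

| | Mixtures of $r$ products | Rank $r$ |
|---|---|---|
| Unlimited time (folklore) | $\Theta(rd)$ | $\Theta(rd)$ |
| Polynomial time, $\eta=0$ (Jain and Orlitsky, 2020) | $O(rd\log^2r)$ | $O(rd\log^2r)$ |
| Polynomial time (this paper) | $\Theta(rd)$ | above $r^{8/7}d$ (conditional), at most $O(r^2d)$ |

Our first result is a polynomial-time robust learner for mixtures whose sample size is optimal in $r$ and $d$, with no logarithmic factor. It needs no condition on the weights, the marginals or the separation of the components. We divide $P$ by the product of its marginals. The resulting ratio can have max norm of order $r$, but capping each mixture component at height $\tau$ reduces the norm to order $\sqrt{r\tau}$. The algorithm therefore fits the ratio one height at a time.

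Our second result is that this guarantee does not extend to general rank. We exhibit a block model with $2^q$ communities that lies below the Kesten–Stigum threshold at average degree $2^q$. Its connectivity matrix is nevertheless close in $\ell_1$ to a nonnegative matrix of rank at most $2^{0.874q}$.

The lower bound for arbitrary algorithms is conditional on Assumption 1 below. We do not determine the exact exponent between $8/7$ and $2$, and we do not claim that the powers of $\varepsilon$ and $\eta$ are optimal.

### 1.2 Related Work

Learning low-rank distributions from a number of samples linear in $d$ was first studied by Huang et al. (2018). Jain and Orlitsky (2020) obtained the bound $O(rd\,\varepsilon^{-2}\log^2(r/\varepsilon))$, and Chhor et al. (2024) gave a rank-adaptive estimator that is optimal up to logarithms. These guarantees concern clean samples. We share with this work the step of correcting for unequal marginals.

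Robust community detection was studied by Makarychev et al. (2016), Ding et al. (2021) and Mohanty et al. (2024), among others. Those results recover the labels of a block model, whereas we estimate an arbitrary mixture with constants independent of its order. Robustness is known to create a computational gap in sparse mean estimation (Diakonikolas et al., 2017; Brennan and Bresler, 2020).

Our upper bound uses three established ideas. The complexity of max-norm balls is controlled by Grothendieck's inequality (Srebro and Shraibman, 2005). A likelihood optimality condition can be weakened to a bounded test (van de Geer, 1993; Baraud and Birgé, 2018). Frank–Wolfe steps find approximate stationary points of smooth nonconvex functions (Lacoste-Julien, 2016).

Our lower bound is related to the non-rigidity of Hadamard matrices (Alman and Williams, 2017), which also rests on polynomial approximation. Rigidity counts the changed entries, while we must bound their total size and preserve nonnegativity. Held-out edges were used to pass from estimation to testing by Ding et al. (2025). Our low-degree bound uses the cumulant method of Schramm and Wein (2022). See Luo and Gao (2024) and Sohn and Wein (2025) for low-degree estimation bounds in block models.

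## 2. Models

### 2.1 Low-Rank Distributions and Corrupted Samples

Let $1\le r\le d$. Write $\mathcal P_r$ for the $d\times d$ probability matrices of rank at most $r$. Write $\mathcal M_r\subseteq\mathcal P_r$ for the mixtures $\sum_{l=1}^r\pi_l\,a_l a_l'^{\,T}$, where $\pi$, $a_l$ and $a'_l$ are probability vectors. Rectangular matrices can be padded with zeros.

Let $Y^\circ$ be the empirical distribution of $n$ independent draws from a probability matrix $P$. A possibly randomized adversary, who knows $P$ and the draws, replaces at most $\eta n$ of them. The algorithm receives the resulting empirical distribution $Y$, which we call an *$\eta$-corrupted sample*. Thus $\|Y-Y^\circ\|_1\le2\eta$.

### 2.2 Notations

The norm $\|\cdot\|_1$ is entrywise, and $\langle A,B\rangle=\sum_{ij}A_{ij}B_{ij}$. Products, ratios, minima and inequalities between $d\times d$ matrices are also entrywise. The letter $C$ denotes an absolute constant that may change between occurrences. The max norm is
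$$\|g\|_{\max}=\min\Big\{\max_i\|\xi_i\|\cdot\max_j\|\xi'_j\| \;:\; g_{ij}=\langle\xi_i,\xi_j'\rangle\Big\},$$
where the vectors lie in a Hilbert space. It bounds the absolute value of every entry.

A nonnegative matrix $f$ is *$R$-cappable* if, for every $\tau\ge1$, there is a matrix $g$ with
$$\min(f,\tau)\le g\le f,\qquad \|g\|_{\max}\le R\sqrt\tau. \tag{2.1}$$

### 2.3 Assumptions

Only Theorem 3 uses an unproved assumption. Let $A$ be a symmetric $K\times K$ matrix with positive entries, each of whose rows has average $1$. Let $\lambda(A)$ be the spectral norm of $A/K$ on the orthogonal complement of the constant vectors.

In the block model $\mathrm{SBM}(d,\Delta,A)$, the vertices receive independent uniform labels $\sigma_1,\dots,\sigma_d$. Given the labels, each pair $\{i,j\}$ is an edge independently with probability $\Delta A(\sigma_i,\sigma_j)/d$.

**Assumption 1 (Kesten–Stigum conjecture).** *Fix $A$ and $\Delta$ with $\Delta\lambda(A)^2<1$. No randomized polynomial-time test distinguishes $\mathrm{SBM}(d,\Delta,A)$ from the Erdős–Rényi graph $G(d,\Delta/d)$ with both error probabilities tending to zero as $d\to\infty$.*

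This is the testing form of the conjecture originating in Decelle et al. (2011). See Abbe and Sandon (2018) for general block models and Hopkins and Steurer (2017) for low-degree evidence. We use it for one explicit family, with $\Delta\lambda(A)^2\le1/4$.

## 3. Algorithms

For $s\ge0$, put $\tau_s=16^s$ and $b_s=8^s$. Define the ramp
$$\chi_s(x)=\min\{1,\ (2-2x/\tau_s)_+\},$$
which equals $1$ on $[0,\tau_s/2]$ and vanishes on $[\tau_s,\infty)$.

> **Algorithm 1: Layered ratio fitting**
>
> **Input:** $Y$, an integer $R\ge1$, and a tolerance $\zeta\in(0,1)$.
>
> 1. Let $u,v$ be the marginals of $Y$, and set $\mu_{ij}=u_iv_j$. Set $S=\lceil\log_4(6R)\rceil$ and $\omega_0\equiv1$.
> 2. For $s=0,\dots,S$:
>    - Set $R_s=3\cdot4^sR$, $\zeta_s=2^{-s}\zeta$, and $\mathcal C_s=\{g\ge0:\langle\mu,g\rangle\le1,\ \|g\|_{\max}\le R_s\}$.
>    - Define
>    $$V_s(X)=\omega_s\,\chi_s(X)\,\frac{Y-\mu X}{X+b_s}.$$
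>    - Use Algorithm 2 to find $X_s\in\mathcal C_s$ such that
>    $$\langle V_s(X_s),\,g-X_s\rangle\le\zeta_s\quad\text{for all }g\in\mathcal C_s. \tag{3.1}$$
>    - Set $\beta_s=\omega_s\chi_s(X_s)$ and $\omega_{s+1}=\omega_s-\beta_s$.
> 3. Set $W=\mu\sum_s\beta_sX_s$.
>
> **Output:** $\hat P=W/\|W\|_1$, or the uniform distribution if $W=0$.

> **Algorithm 2: Fitting layer $s$**
>
> 1. Start from $X=0$.
> 2. Find $g\in\mathcal C_s$ that maximizes $\langle V_s(X),g\rangle$ within additive error $\zeta_s/2$.
> 3. If $\langle V_s(X),g-X\rangle\le\zeta_s/2$, return $X$. Otherwise replace $X$ by $X+\frac{\zeta_s}{12R_s^2}(g-X)$ and repeat step 2.

Layer $s$ settles the entries whose fitted ratio is small compared with $\tau_s$, and passes the others upward. The matrix $\omega_s$ records the unsettled share of each entry. At the last layer $X_S\le R_S\le\tau_S/2$, so
$$\sum_{s=0}^S\beta_s\equiv1. \tag{3.2}$$

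The offset $b_s$ lies between $\sqrt{\tau_s}$ and $\tau_s$. Since it grows faster than $\sqrt{\tau_s}$, the sampling errors of the layers form a geometric series. Since it grows more slowly than $\tau_s$, the total mass of the offsets stays bounded.

## 4. Main Results

### 4.1 Performance Guarantee for Algorithm 1

We first bound the running time. We then show that low-rank distributions have cappable ratios after a small modification,ands that the algorithm competes with every cappable ratio. The two theorems follow by combining these facts. All proofs for this subsection are in Appendix A.

**Proposition 1.** *Algorithm 2 returns a matrix satisfying (3.1). Algorithm 1 runs in time polynomial in $n,d,R$ and $1/\zeta$.*

**Proposition 2.** *Let $P^*$ be a probability matrix with marginals $p,p'$. Let $u,v$ be probability vectors, $\mu_{ij}=u_iv_j$, and $\delta\in(0,1)$. Set*
$$R=\sqrt{r/\delta}\ \text{ if }P^*\in\mathcal M_r,\qquad R=2r/\delta\ \text{ if }P^*\in\mathcal P_r .$$
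*In either case there is an $R$-cappable $f$ such that $\mu f\le P^*$ and*
$$\|P^*-\mu f\|_1\le\delta+\tfrac12\|p-u\|_1+\tfrac12\|p'-v\|_1 .$$

This is the only step at which the two classes are treated differently. The proposition allows inaccurate marginals, so we may read them from the corrupted sample.

**Proposition 3.** *Let $Y$ be an $\eta$-corrupted sample of size $n$ from any $P$. With probability at least $1-e^{-d}$, simultaneously for all $R$-cappable $f$ with $\langle\mu,f\rangle\le1$,*
$$\|\hat P-P\|_1\le C\Big(\eta+\|P-\mu f\|_1+R\sqrt{d/n}+\zeta\Big)^{1/2}.$$

In both theorems below, $P$ is arbitrary, $Y$ is an $\eta$-corrupted sample from $P$, $\varepsilon\in(0,1)$, and $\zeta=\varepsilon^2$. The algorithm does not need to know $\eta$.

**Theorem 1 (Mixtures).** *Let $\mathrm{OPT}=\min_{P^*\in\mathcal M_r}\|P-P^*\|_1$, and suppose $n\ge rd/\varepsilon^6$. With $R=\lceil\sqrt r/\varepsilon\rceil$, Algorithm 1 runs in polynomial time and, with probability at least $1-3e^{-d}$,*
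$$\|\hat P-P\|_1\le C\big(\sqrt{\eta+\mathrm{OPT}}+\varepsilon\big).$$

**Theorem 2 (General rank).** *The same conclusion holds with $\mathcal P_r$ in place of $\mathcal M_r$ if $n\ge r^2d/\varepsilon^8$ and $R=\lceil2r/\varepsilon^2\rceil$.*

Every distribution supported on $r$ rows belongs to $\mathcal M_r$. Learning an arbitrary distribution on $rd$ points to small constant error takes $\Omega(rd)$ samples (Chhor et al., 2024, Theorem 1). The dependence on $r$ and $d$ in Theorem 1 is therefore optimal, even among inefficient estimators given clean data.

### 4.2 Lower Bound for General Rank

We begin with a folklore benchmark, which shows that the larger sample size in Theorem 2 is not a statistical necessity. All proofs for this subsection are in Appendix B.

**Proposition 4.** *There is an estimator that, given an $\eta$-corrupted sample of size $n$ from $P\in\mathcal P_r$, has $\ell_1$ error at most $C(\eta+\sqrt{rd/n})$ with probability at least $1-e^{-d}$.*

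For $q\ge8$ and $x,y\in\{\pm1\}^q$, define
$$A_q(x,y)=\frac{2+\cos\big(\frac\pi4\langle x,y\rangle\big)}{2+2^{-q/2}} .$$
Expectations in the next statement are over independent uniform $x,y$.

**Proposition 5.** *The rows of $A_q$ have average $1$, and*
$$0.48\le A_q\le1.5,\qquad \lambda(A_q)\le\tfrac12\,2^{-q/2},\qquad \mathbb E|A_q-1|\ge0.24 .$$
*There is an absolute $c>0$ and a matrix $M_q$ such that*
$$0\le M_q\le2^{q+1},\qquad \operatorname{rank}M_q\le2^{0.874q},\qquad \mathbb E|M_q-A_q|\le2e^{-cq}.$$

The spectrum of $A_q-1$ is flat on about half of the Fourier characters, so its $\ell_2$ approximation requires rank of order $2^q$. We obtain $M_q$ by approximating a cosine of half the angle in $\ell_2$ and squaring the result.

Let $G\sim\mathrm{SBM}(d,2^q,A_q)$, and put
$$Q_{ij}=\frac{A_q(\sigma_i,\sigma_j)}{d^2},\qquad P_{ij}=\frac{M_q(\sigma_i,\sigma_j)}{\sum_{k,l}M_q(\sigma_k,\sigma_l)} . \tag{4.1}$$
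Assign each edge of $G$ to one of two graphs $G_1,G_2$ by a fair coin. Choose $n$ edges of $G_1$ uniformly without replacement, orient them at random, and let $Y$ be their empirical distribution.

**Proposition 6.** *Fix $\eta>0$. Suppose $q\ge q_0(\eta)$, $2^q\le d^{1/50}$ and $d\le n\le2^qd/10$. With probability $1-o(1)$ over the labels, as $d\to\infty$:*

1. *$\|P-Q\|_1\le\eta$ and $\|Q-U\|_1\ge0.24-o(1)$, where $U$ is the uniform distribution.*
2. *Given the labels, $Y$ is defined with probability $1-o(1)$, and its law is within total variation $o(1)$ of the law of an $\eta$-corrupted sample from $P$.*

A robust learner applied to $Y$ would thus predict the edges of $G_2$. This gives the lower bound.

**Theorem 3 (Computational gap).** *Suppose Assumption 1 holds. For every $\eta>0$ there is $r_0$ such that the following holds for each fixed $r\ge r_0$ and each sample size $d\le n\le r^{8/7}d$. No polynomial-time algorithm achieves*
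$$\|\hat P-P\|_1\le1/10$$
*with probability $1-o(1)$ as $d\to\infty$, uniformly over $P\in\mathcal P_r$ and $\eta$-corrupted samples of size $n$.*

The running time in Theorem 3 may depend arbitrarily on $r$ and $\eta$. The next result needs no assumption, and it allows the rank to grow polynomially in $d$.

**Theorem 4 (Low-degree bound).** *Let $q\ge8$ and $2^q\le d^{1/50}$. Every polynomial $F$ of degree at most $d^{1/50}$ in the edge indicators of $G\sim\mathrm{SBM}(d,2^q,A_q)$ satisfies*
$$\mathbb E\big(F(G)-d^2Q_{12}\big)^2\ge\mathbb E\big(1-d^2Q_{12}\big)^2-Cd^{-1/2}.$$

The first term on the right is at least $0.24^2$. Even with access to all of $G$, such polynomials estimate an entry asymptotically no better than the uniform distribution does.

## 5. Conclusion

Mixtures of $r$ product distributions can be learned robustly and in polynomial time from the optimal $\Theta(rd)$ samples. Under the Kesten–Stigum conjecture, general distributions of rank $r$ cannot, although nearly that many samples suffice if either robustness or efficiency is dropped. The exact exponent of $r$ for general rank and the best dependence on $\eta$ and $\varepsilon$ remain open.

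# Appendices

## Appendix A. Proofs of Theorems 1 and 2

### A.1 Proof of Proposition 1

The stopping rule implies (3.1), so it remains to bound the work. Let $w(t)=\chi_s(t)/(t+b_s)$. On $[0,\infty)$, both $w(t)$ and $tw(t)$ take values in $[0,1]$ and are $3$-Lipschitz. The function
$$\Phi(X)=\sum_{ij}(\omega_s)_{ij}\int_0^{X_{ij}}(Y_{ij}-\mu_{ij}t)\,w(t)\,dt$$
has gradient $V_s(X)$. It satisfies $\Phi(0)=0$ and $\Phi\le R_s$ on $\mathcal C_s$.

Matrices in $\mathcal C_s$ have entries in $[0,R_s]$, and $\|Y+\mu\|_1=2$. Hence, for $X,g\in\mathcal C_s$ and $\gamma\in[0,1]$,
$$\Phi(X+\gamma(g-X))\ge\Phi(X)+\gamma\langle V_s(X),g-X\rangle-3\gamma^2R_s^2 .$$
Each update increases $\Phi$ by at least $\zeta_s^2/(48R_s^2)$, so there are at most $48R_s^3/\zeta_s^2$ updates. This is polynomial because $4^S\le24R$.

The condition $\|g\|_{\max}\le R_s$ says that $g$ is the off-diagonal block of a positive semidefinite matrix with diagonal at most $R_s$. Step 2 is therefore a bounded semidefinite program. It has an explicit interior point, with diagonal blocks $2I$ and $g\equiv1/(2d)$, so a feasible near-optimal solution can be found in polynomial time. ∎

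### A.2 Proof of Proposition 2

Put $\bar p_i=\max(p_i,u_i)$ and $\bar p'_j=\max(p'_j,v_j)$, with the convention $0/0=0$. In each case we construct $0\le P'\le P^*$ with $\|P^*-P'\|_1\le\delta$, and set
$$f_{ij}=\frac{P'_{ij}}{\bar p_i\,\bar p'_j}.$$
Then $\mu f\le P^*$. Using $1-ab\le(1-a)+(1-b)$ for $a,b\in[0,1]$,
$$\|P'-\mu f\|_1\le\sum_ip_i\Big(1-\frac{u_i}{\bar p_i}\Big)+\sum_jp'_j\Big(1-\frac{v_j}{\bar p'_j}\Big)=\tfrac12\|p-u\|_1+\tfrac12\|p'-v\|_1 .$$
It remains to choose $P'$ so that $f$ is cappable.

*Mixtures.* Obtain $P'$ by deleting the components with $\pi_l<\delta/r$. For each remaining component, put
$$x_{il}=\sqrt{\pi_l}\,a_l(i)/\bar p_i,\qquad y_{jl}=\sqrt{\pi_l}\,a'_l(j)/\bar p'_j .$$
Then $f_{ij}=\sum_lx_{il}y_{jl}$. Since $\sqrt{\pi_l}\le\pi_l\sqrt{r/\delta}$,
$$\sum_lx_{il}\le\sqrt{r/\delta},\qquad\sum_ly_{jl}\le\sqrt{r/\delta}. \tag{A.1}$$

Define $g_{ij}=\sum_l\min(x_{il}y_{jl},\tau)$, so that $\min(f,\tau)\le g\le f$. For $x\ge0$ and $y>0$,
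$$\min(xy,\tau)=\big\langle\mathbf 1_{[0,x]},\ y\,\mathbf 1_{[0,\tau/y]}\big\rangle_{L^2(0,\infty)} .$$
The two functions have squared norms $x$ and $\tau y$. For $y=0$, use the zero function in the second position. Taking direct sums over $l$ and applying (A.1) gives $\|g\|_{\max}\le\sqrt{\tau r/\delta}$.

*General rank.* The matrix $N_{ij}=P^*_{ij}/\sqrt{p_ip'_j}$ has rank at most $r$. By Cauchy–Schwarz its spectral norm is at most $1$. Its singular value decomposition therefore gives $N_{ij}=\langle L_i,L'_j\rangle$ with
$$\sum_i\|L_i\|^2\le r,\qquad\sum_j\|L'_j\|^2\le r.$$

Obtain $P'$ by zeroing the rows with $\|L_i\|^2>2rp_i/\delta$ and the columns with $\|L'_j\|^2>2rp'_j/\delta$. Each operation removes mass at most $\delta/2$. On the remaining rows and columns, $f$ factors through the vectors $\sqrt{p_i}L_i/\bar p_i$ and $\sqrt{p'_j}L'_j/\bar p'_j$. Their squared norms are at most $2r/\delta$. Thus $g=f$ satisfies (2.1) for every $\tau\ge1$. ∎

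### A.3 Proof of Proposition 3

For $x,g\ge0$, define
$$h_s(x,g)=\min\Big\{\frac{g-x}{x+b_s},\,2\Big\}\in[-1,2].$$
For nonnegative scalars $(x_s,g_s)_{s=0}^S$, let
$$\Psi\big((x_s,g_s)_s\big)=\sum_{s=0}^S\Big(\chi_s(x_s)\prod_{t<s}(1-\chi_t(x_t))\Big)h_s(x_s,g_s).$$
The coefficients are nonnegative and sum to at most $1$, so $\Psi\in[-1,2]$. We apply $\Psi$ entrywise to matrices. The following two lemmas are proved in Section A.5.

**Lemma A.1.** *With probability at least $1-e^{-d}$, all nonnegative matrices $X_s,g_s$ with $\|X_s\|_{\max},\|g_s\|_{\max}\le R_s$ satisfy*
$$\big\langle P-Y^\circ,\ \Psi((X_s,g_s)_s)\big\rangle\le CR\sqrt{d/n}.$$

**Lemma A.2.** *Let $f\ge0$, $0\le x\le\tau_s$ and $\min(f,5\tau_s)\le g\le f$ be scalars. Then*
$$f\,h_s(x,g)-\frac{x(g-x)}{x+b_s}\ \ge\ \frac{(f-x)^2}{f+x+b_s}.$$

Work on the event of Lemma A.1. This event does not involve $\mu$ or $f$, so both may depend on the sample.

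Choose $g_s$ by (2.1) with $\tau=5\tau_s$. Then $0\le g_s\le f$ and $\|g_s\|_{\max}\le\sqrt5\,4^sR\le R_s$, so $g_s\in\mathcal C_s$. Let $H=\Psi((X_s,g_s)_s)=\sum_s\beta_sh_s(X_s,g_s)$.

Apply (3.1) with $g=g_s$ and sum over $s$. Since $Y\ge0$ and $h_s(x,g)\le(g-x)/(x+b_s)$,
$$\langle Y,H\rangle-\Big\langle\mu,\sum_s\beta_s\frac{X_s(g_s-X_s)}{X_s+b_s}\Big\rangle\le2\zeta. \tag{A.2}$$
Writing $\mu f-Y=(\mu f-P)+(P-Y^\circ)+(Y^\circ-Y)$ gives
$$\langle\mu f-Y,H\rangle\le2\|P-\mu f\|_1+CR\sqrt{d/n}+4\eta. \tag{A.3}$$

Let $\xi$ be the sum of the right sides of (A.2) and (A.3). Wherever $\beta_s>0$ we have $X_s<\tau_s$. Adding the two inequalities and applying Lemma A.2 entrywise yields
$$\Big\langle\mu,\sum_s\beta_s\frac{(f-X_s)^2}{f+X_s+b_s}\Big\rangle\le\xi. \tag{A.4}$$

We next bound the mass of the offsets. For $s\ge1$,
$$\beta_s\le1-\chi_{s-1}(X_{s-1})\le2X_{s-1}/\tau_{s-1}.$$
Because $\langle\mu,X_{s-1}\rangle\le1$,
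$$\sum_sb_s\langle\mu,\beta_s\rangle\le1+\sum_{s\ge1}\frac{2\cdot8^s}{16^{s-1}}=33 .$$

Put $D=\langle\mu,\sum_s\beta_s|f-X_s|\rangle$. By (3.2) and $X_s\le f+|f-X_s|$,
$$\Big\langle\mu,\sum_s\beta_s(f+X_s+b_s)\Big\rangle\le35+D.$$
Cauchy–Schwarz and (A.4) give $D^2\le\xi(35+D)$, and hence $D\le\xi+\sqrt{35\xi}$.

By (3.2), $\|W-\mu f\|_1\le D$. Normalizing a nonnegative matrix at most doubles its distance to a probability matrix. Therefore
$$\|\hat P-P\|_1\le2D+2\|P-\mu f\|_1\le C(\xi+\sqrt\xi).$$
The left side is also at most $2$, so it is at most $C\sqrt\xi$. ∎

### A.4 Proofs of Theorems 1 and 2

Each marginal of $Y^\circ$ has expected $\ell_1$ error at most $\sqrt{d/n}$. By the bounded differences inequality, both errors are at most $3\sqrt{d/n}$ with probability at least $1-2e^{-d}$.

Apply Proposition 2 with $\delta=\varepsilon^2$ to a nearest member $P^*$ of the class. The resulting $f$ is $R$-cappable for the stated $R$, has $\langle\mu,f\rangle\le1$, and satisfies
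$$\|P-\mu f\|_1\le2\,\mathrm{OPT}+\varepsilon^2+2\eta+3\sqrt{d/n}.$$
In both theorems $R\sqrt{d/n}\le3\varepsilon^2$. Propositions 1 and 3 complete the proof. ∎

### A.5 Proofs of the Lemmas

**Proof of Lemma A.1.** We have $h_s=\min\{(g+b_s)/(x+b_s),3\}-1$. This function is $(1/b_s)$-Lipschitz in $g$ and $(3/b_s)$-Lipschitz in $x$.

As a function of $(x_s,g_s)$ alone, $\Psi$ has the form
$$\text{constant}+\omega\big[\chi_s(x_s)h_s(x_s,g_s)+(1-\chi_s(x_s))\Psi'\big],$$
with constants $\omega\in[0,1]$ and $\Psi'\in[-1,2]$. Thus $\Psi$ is $(1/b_s)$-Lipschitz in $g_s$. Its Lipschitz constant in $x_s$ is at most $3/b_s+6/\tau_s\le9/b_s$.

Put $c_s=2^{s/2}/b_s$. In the variables $(c_sx_s,c_sg_s)_s$, the Euclidean Lipschitz constant of $\Psi$ is at most $(82\sum_s2^{-s})^{1/2}<13$. Taking positive parts extends $\Psi$ to all real arguments with the same constant.

Let $z_1,\dots,z_n$ be the clean draws. The vector contraction inequality (Maurer, 2016) states that, for an $L$-Lipschitz $\Psi$, a class of vector-valued functions $F$, and independent uniform signs,
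$$\mathbb E\sup_F\sum_k\epsilon_k\Psi(F(z_k))\le\sqrt2\,L\;\mathbb E\sup_F\sum_{k,t}\epsilon_{kt}F_t(z_k).$$

Grothendieck's inequality bounds a linear functional on the unit max-norm ball by twice its maximum over rank-one sign matrices. There are at most $4^d$ such matrices, so the subgaussian maximal inequality gives
$$\mathbb E\sup_{\|g\|_{\max}\le R_s}\sum_k\epsilon_kg(z_k)\le2R_s\sqrt{2n\log4^d}\le4R_s\sqrt{nd}.$$

By symmetrization, the expected supremum in the lemma is at most
$$C\sqrt{d/n}\sum_sc_sR_s=C\sqrt{d/n}\sum_s3R\,2^{-s/2}\le CR\sqrt{d/n}.$$
Changing one draw changes the supremum by at most $3/n$. The bounded differences inequality adds at most $3\sqrt{d/(2n)}$ with probability $1-e^{-d}$. ∎

**Proof of Lemma A.2.** Write $b=b_s$, and note that $3x+2b\le5\tau_s$.

If $f\le3x+2b$, then $g=f$ and $h_s=(f-x)/(x+b)$. The left side equals $(f-x)^2/(x+b)$, which suffices.

Otherwise $g\ge3x+2b$ and $h_s=2$. The left side is then at least
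$$2f-(g-x)\ge f+x\ge\frac{(f-x)^2}{f+x+b}. \qquad∎$$

## Appendix B. Proofs of Theorems 3 and 4

### B.1 Proof of Proposition 4

Let $\mathcal A$ consist of the sets $\{(i,j):B_{ij}>0\}$ with $\operatorname{rank}B\le2r$. The entries of $B$ are quadratic polynomials in $N=4rd$ parameters. By the sign-pattern bound of Warren (1968), $m\ge N$ such polynomials realize at most $(Cm/N)^N$ sign patterns. Hence $\mathcal A$ has VC dimension $O(rd)$.

The VC inequality gives, with probability at least $1-e^{-d}$,
$$\max_{E\in\mathcal A}|Y(E)-P(E)|\le\eta+C\sqrt{rd/n}.$$
Following Yatracos (1985), let $\hat P\in\mathcal P_r$ minimize $\max_{E\in\mathcal A}|Y(E)-\hat P(E)|$. Since $\{\hat P>P\}\in\mathcal A$, we obtain $\|\hat P-P\|_1\le4(\eta+C\sqrt{rd/n})$. ∎

### B.2 Proof of Proposition 5

Put $z_a=x_ay_a$ and $z_T=\prod_{a\in T}z_a$. For every real $\theta$,
$$e^{\mathrm i\theta\langle x,y\rangle}=\prod_{a=1}^q(\cos\theta+\mathrm iz_a\sin\theta)=\sum_{T\subseteq[q]}(\cos\theta)^{q-|T|}(\mathrm i\sin\theta)^{|T|}z_T. \tag{B.1}$$

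*Properties of $A_q$.* Let $\psi=\cos(\frac\pi4\langle x,y\rangle)$. By (B.1), its constant Fourier coefficient is $2^{-q/2}$, and all its coefficients have absolute value at most $2^{-q/2}$. Since $z_T=x_Ty_T$, these coefficients are the eigenvalues of the matrix $\psi/2^q$. This proves the claims about the row averages and $\lambda(A_q)$. The entry bounds follow from $q\ge8$.

Taking $\theta=\pi/2$ in (B.1) shows that $\mathbb E\psi^2=1/2$. As $|\psi|\le1$,
$$\mathbb E|A_q-1|\ge\mathbb E[(A_q-1)\psi]=\frac{1/2-2^{-q}}{2+2^{-q/2}}\ge0.24 .$$

*Construction of $M_q$.* Let $\varphi=\cos(\frac\pi8\langle x,y\rangle)$, so that $2+\psi=1+2\varphi^2$. Let $\bar\varphi$ be the Fourier truncation of $\varphi$ to $|T|\le0.147q$. We have $\sin^2(\pi/8)<0.1465$. By (B.1), Parseval's identity and Hoeffding's inequality,
$$\|\varphi-\bar\varphi\|_2^2\le\mathbb P\big\{\mathrm{Bin}(q,\sin^2(\pi/8))>0.147q\big\}\le e^{-2cq},\qquad c=0.0005^2.$$

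Define
$$M_q=\frac{1+2\bar\varphi^2}{2+2^{-q/2}} .$$
Since $\|\bar\varphi\|_2\le\|\varphi\|_2\le1$, we have $\bar\varphi^2\le2^q$ pointwise, and so $0<M_q\le2^{q+1}$. Moreover,
$$\mathbb E|M_q-A_q|\le\|\bar\varphi-\varphi\|_2\,\|\bar\varphi+\varphi\|_2\le2e^{-cq}.$$

Finally, $M_q$ is a linear combination of the rank-one matrices $x_Ty_T$ with $|T|\le0.294q$. There are at most $2^{qH_2(0.294)}$ of these, and the binary entropy satisfies $H_2(0.294)<0.874$. ∎

### B.3 Proof of Proposition 6

*Part 1.* For any kernel $F$ bounded by $C2^q$, the average $d^{-2}\sum_{ij}F(\sigma_i,\sigma_j)$ has mean $\mathbb EF+O(2^q/d)$ and variance $O(4^q/d)$. Apply this to $A_q$, $|A_q-1|$ and $|M_q-A_q|$. With probability $1-o(1)$,
$$\|Q\|_1=1+o(1),\qquad\|Q-U\|_1\ge0.24-o(1),\qquad\|P-Q\|_1\le4e^{-cq}+o(1).$$
Choose $q_0\ge8$ so that $4e^{-cq_0}\le\eta/2$.

*Part 2.* Fix such labels, and let $\Delta=2^q$. A pair $e=\{i,j\}$ belongs to $G_1$ with probability $\theta_e=\Delta A_q(\sigma_i,\sigma_j)/(2d)$. The expected number of edges of $G_1$ is at least $0.12\Delta(d-1)$. Hence $G_1$ has at least $n$ edges with probability $1-o(1)$.

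Realize $G_1$ as $\{e:N_e\ge1\}$, where the $N_e$ are independent Poisson variables with means $-\log(1-\theta_e)$. List all $\sum_eN_e$ copies in uniformly random order, with independent random orientations. Given its length, this list is an independent sample from the distribution $Q'$ with
$$Q'_{ij}\propto-\log(1-\theta_{\{i,j\}})\quad(i\ne j),\qquad Q'_{ii}=0 .$$
We have $\|Q'-Q\|_1=o(1)$.

Mark one uniformly chosen copy of each edge, independently of the order and the orientations. The first $n$ marked copies have the law of the sample that defines $Y$. The expected number of unmarked copies is
$$\sum_e\big(-\log(1-\theta_e)-\theta_e\big)=O(\Delta^2)=o(n).$$
With probability $1-o(1)$, the first $n$ marked copies are thus obtained from the first $n$ entries of the list by $o(n)$ replacements.

Couple each entry of the list, independently, with a draw from $P$. The probability of disagreement is at most $\eta/2+o(1)$. With probability $1-o(1)$, the two steps together replace at most $\eta n$ of the draws from $P$. On the exceptional event, let the adversary make no replacement. This defines an $\eta$-corrupted sample that equals $Y$ with probability $1-o(1)$. ∎

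### B.4 Proof of Theorem 3

We may assume $\eta\le1/200$. Set $q=\lfloor(\log_2r)/0.874\rfloor$ and $\Delta=2^q$. The matrix $P$ in (4.1) then belongs to $\mathcal P_r$. Since $1/0.874>8/7$, all large $r$ satisfy $r^{8/7}\le\Delta/10$ and $q\ge q_0(\eta)$. By Proposition 5, $\Delta\lambda(A_q)^2\le1/4$.

Suppose a learner as in the theorem exists. Given a graph $G$, form $G_1,G_2,Y$ as in Section 4.2. If $G_1$ has too few edges, declare that $G$ is Erdős–Rényi. Otherwise run the learner on $Y$, and put
$$\tilde P=\frac{\hat P+\hat P^T}2,\qquad B=\operatorname{sign}(\tilde P-U),\qquad Z=\frac4{\Delta d}\sum_{i<j}B_{ij}\Big(\mathbf 1\{\{i,j\}\in G_2\}-\frac\Delta{2d}\Big).$$
Declare that $G$ comes from the block model if $Z>0.01$.

Condition on the labels, $G_1$ and $\hat P$. The pairs $e\notin G_1$ then belong to $G_2$ independently, with probabilities $\theta_e/(1-\theta_e)=\theta_e+O(d^{-2})$. The conditional variance of $Z$ is $O(1/d)$, and its conditional mean is
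$$\langle B,Q-U\rangle+O\big(1/d+|E(G_1)|/d^2\big).$$
Thus $Z-\langle B,Q-U\rangle\to0$ in probability. The same calculation applies to $G(d,\Delta/d)$ with $Q=U$, where it gives $Z\to0$.

Under the block model, Proposition 6 and the learner's guarantee give $\|\hat P-Q\|_1\le0.105$ with probability $1-o(1)$. Since $Q$ is symmetric, the same bound holds for $\tilde P$. Hence
$$\langle B,Q-U\rangle\ge\|\tilde P-U\|_1-0.105\ge\|Q-U\|_1-0.21\ge0.03-o(1).$$
Both error probabilities of the test tend to zero, contrary to Assumption 1. ∎

### B.5 Proof of Theorem 4

We use the following result.

**Lemma B.1 (Schramm and Wein, 2022, binary observation model).** *Let $\Theta\in[a_0,a_1]^N$ be random, where $0<a_0\le a_1<1$. Given $\Theta$, observe independent Bernoulli variables with means $\Theta_e$. Let $t$ be a square-integrable function of $\Theta$. Every polynomial $F$ of degree at most $D$ in the observations satisfies*
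$$\mathbb E(F-t)^2\ge\mathbb Et^2-\sum_{\alpha\subseteq[N],\,|\alpha|\le D}\frac{\kappa_\alpha^2}{(a_0(1-a_1))^{|\alpha|}},$$
*where $\kappa_\alpha$ is the joint cumulant of $t$ and $(\Theta_e)_{e\in\alpha}$.*

We may assume $d$ is large. Set $\Delta=2^q$, $\rho=\Delta/d$, $\lambda=(4\Delta)^{-1/2}$ and $D=\lfloor d^{1/50}\rfloor$. The kernel $\Gamma=A_q-1$ is bounded by $1$ and has zero row averages. Its operator norm under the uniform measure is at most $\lambda$.

Write $\Gamma_{\{i,j\}}=\Gamma(\sigma_i,\sigma_j)$. Apply the lemma to $F-1$, with $t=\Gamma_{\{1,2\}}$ and $\Theta_e=\rho(1+\Gamma_e)$. With $a_0=0.48\rho$ and $a_1=1.5\rho$, we have $a_0(1-a_1)\ge0.4\rho$. Also $\kappa_\emptyset=0$.

For $\alpha\neq\emptyset$, let $H$ be the multigraph formed from $\alpha$ and one additional edge $\{1,2\}$. It has $m=|\alpha|+1$ edges, and $\kappa_\alpha=\rho^{m-1}\kappa(H)$, where
$$\kappa(H)=\sum_{\Pi}(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{J\in\Pi}\mathbb E\prod_{e\in J}\Gamma_e \tag{B.2}$$
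and $\Pi$ ranges over the partitions of the edges of $H$.

*Bounding one cumulant.* If $H$ is disconnected, then $\kappa(H)=0$ by independence. A block $J$ with a vertex of degree one has zero expectation. We may therefore assume that $H$ is connected and has minimum degree at least two.

Let $k=m-|V(H)|+1\ge1$. Call $1$, $2$ and the vertices of degree at least three *branch vertices*. Since $\sum_i(\deg i-2)=2(k-1)$, there are at most $2k$ of them. They divide $H$ into at most $3k$ paths, possibly closed, whose internal vertices have degree two.

A partition that splits one of these paths creates a vertex of degree one in some block, so it contributes zero to (B.2). For any other partition, average over the internal labels of each path. A path of length $L$ leaves a kernel bounded by $\lambda^{L-2}$. For $L\ge2$ this follows from Cauchy–Schwarz and the operator norm bound, and for $L=1$ it follows from $|\Gamma|\le1$. A set of at most $3k$ paths has at most $(3k)^{3k}$ ordered partitions. Hence
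$$|\kappa(H)|\le(3k)^{3k}\lambda^{m-6k}.$$

*Summing over graphs.* Put $D'=D+1$, so that $k\le m\le D'$. To specify $H$ for given $m$ and $k$, choose the number of branch vertices, the endpoints and length of each path, and the identities of the vertices other than $1,2$. The number of choices is at most
$$2k\,(4k^2m)^{3k}\,d^{m-k-1}\le(2D')^{10k}d^{m-k-1}.$$

The sum in Lemma B.1 is therefore at most
$$\sum_{m\ge2}\sum_{k\ge1}(3D')^{16k}\,d^{m-k-1}\Big(\frac\rho{0.4}\Big)^{m-1}\lambda^{2m-12k}
\le\sum_{m\ge2}\Big(\frac58\Big)^{m-1}\sum_{k\ge1}\Big(\frac{(3D')^{16}(4\Delta)^6}{d}\Big)^k .$$
Here we used $d\rho\lambda^2=1/4$. Since $D,\Delta\le d^{1/50}$, the last ratio is $O(d^{-28/50})$. The whole sum is thus $O(d^{-1/2})$. ∎
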